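# One Experiment Determines a Mean-Field Equation Unless It Can Be Run Backward

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the evolution of a single particle density simultaneously determines the interaction potential $K$, the local potential $V$ and a state-dependent diffusivity $\sigma$. We work on the torus in any dimension. For real-analytic coefficients and isotropic noise, we prove that two models with different diffusivities can share a solution only if that solution continues backward through its initial time. Hence *every* initial law without an analytic density identifies $\sigma$ from any open space-time window. It identifies $K$ and $V$ on exactly those Fourier modes where the density varies in time, and a point release identifies the whole model. The proof extends solutions of a degenerate elliptic equation across the complex zeros of its leading coefficient, which turns the mean-field equation into an ordinary differential equation. We also give criteria for singular kernels, smooth coefficients and matrix diffusivities, and we deduce the rank condition assumed in the convergence theory of WSINDy. An explicit example shows that being out of equilibrium does not suffice.

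## 1. Problem Statement

Let $N$ particles move on $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ according to

$$dX^{(i)}_t=-\nabla\big(V+K*\mu^N_t\big)(X^{(i)}_t)\,dt+\sigma(X^{(i)}_t)\,dB^{(i)}_t,\qquad \mu^N_t=\frac1N\sum_i\delta_{X^{(i)}_t},\tag{1}$$

with independent initial positions of law $\mu_0$. The diffusivity is scalar, except in Section 4.4. Put $a=\sigma^2/2$ and $\mathsf m=(a,V,K)$. As $N\to\infty$, the empirical measure approaches the solution of

$$\partial_t\rho=F_{\mathsf m}(\rho):=\Delta(a\rho)+\nabla\cdot\big(\rho\,\nabla(V+K*\rho)\big).\tag{2}$$

Any method that fits (2) to particle histograms faces the following question.

**(P)** Let $\rho$ be generated by an unknown triple $\mathsf m^\star=(a^\star,V^\star,K^\star)$ and an unknown initial law $\mu_0$. Suppose $\rho$ is observed on an open subset of space-time. For which $\mu_0$ is $\mathsf m^\star$ the only triple consistent with the observation?

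The difficulty is that diffusion can be written as a time-dependent drift, since $\Delta\rho=\nabla\cdot(\rho\nabla\log\rho)$. The interaction term supplies a time-dependent drift with infinitely many free parameters. It might therefore imitate a change of diffusivity.

## 2. Background

Messenger and Bortz [14] recover $(K,V,\sigma)$ from histograms by weak-form sparse regression (WSINDy). They describe simultaneous identification as ill-posed, and their convergence theorem assumes that the regression matrix has full rank and a bounded pseudoinverse. Later weak-form methods for unlabeled particles include [19] and [18]; the latter expresses uniqueness as positivity of a Gram matrix. Such conditions do not say which experiments are informative.

Uniqueness results for interacting systems have concentrated on the forces. Lang and Lu [11] describe the identifiable part of $K$ when the other coefficients are known. Nickl, Pavliotis and Ray [16] recover $K$ on the torus with known diffusivity, under Fourier lower bounds on the initial density; see also [4]. Della Maestra and Hoffmann [5] separate $K$ from $V$ in trajectory data through the time variation of the Fourier transform of the law. We borrow that device in Lemma 3.2.

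The closest results with unknown diffusivity concern non-interacting particles. Guan et al. [8] prove that a gradient drift and a *constant* diffusivity are identifiable exactly when the solution is not stationary. They subtract two candidate equations and obtain a uniformly elliptic equation with at most one probability solution. Yu and Li [20] allow general drifts and diffusion matrices on $\mathbb R^d$. They prove identifiability for a comeager set of initial densities, which depends on the unknown model. Nguyen and Malysheva [15] give a rank condition for the drift when the diffusion is known.

We also begin by subtracting two equations. Here the difference is nonlinear and nonlocal, and its leading coefficient can vanish and change sign. It can have a continuum of probability solutions. We show that an evolution confined to this set must be solvable backward in time.

### 2.1. Contributions

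**(I)** For analytic models, every solution that cannot be continued backward identifies the diffusivity (Theorem 4.4). The remaining ambiguity in $(V,K)$ is described exactly, and Gaussian measurement noise of unknown variance is allowed (Corollary 4.5).

**(II)** We give explicit criteria for singular kernels and smooth coefficients (Theorem 4.7). For matrix diffusivities, one corner in the initial cloud suffices (Theorem 4.8).

**(III)** We prove the WSINDy rank condition for these analytic models and every independent analytic library. We also prove consistency over infinite-dimensional hypothesis classes (Theorem 4.9).

**(IV)** We construct two analytic gradient models with different diffusivities and a common nonstationary solution (Section 5.1). Thus the criterion of [8] fails for variable diffusivity.

### 2.2. Paper Organization

Section 3 collects facts about (2) and reduces (P) to identification of the diffusivity. Section 4 proves the main results. Section 5 contains examples, and Section 6 discusses what remains open.

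## 3. Review of mean-field theory

A *model* is a triple $(a,V,K)$ of real functions with $a,V\in C^\infty(\mathbb T^d)$ and $K\in W^{1,1}(\mathbb T^d)$. Potentials are taken modulo constants. No sign is imposed on $a$, so models form a vector space and $F_{\mathsf m}$ is linear in $\mathsf m$. A model is *smooth* or *analytic* if all three entries are.

**Assumptions.** The following hold throughout.

(I) The true model $\mathsf m^\star$ has $a^\star>0$.

(II) $\rho$ is a smooth positive solution of $\partial_t\rho=F_{\mathsf m^\star}(\rho)$ on $(0,T)\times\mathbb T^d$, of mass one, and $\rho_t\to\mu_0$ weakly as $t\downarrow0$.

When $K^\star$ is smooth, such a solution exists for all time and every probability measure $\mu_0$. This follows from [13, 17], parabolic regularity and the strong maximum principle. In that case the coupling argument of [13, 17] also gives, for Lipschitz $\varphi$ and finite $T$,

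$$\sup_{t\le T}\ \mathbb E\left|\iint\varphi\,d\big(\mu_t^N\otimes\mu_t^N-\rho_t\otimes\rho_t\big)\right|\le C\|\varphi\|_{W^{1,\infty}}N^{-1/2}.\tag{3}$$

We call $\rho$ **continuable** if it extends to a smooth real solution of the same equation on $(-\tau,T)\times\mathbb T^d$ for some $\tau>0$. The extension may change sign. We call $\rho$ **ancient** if it extends to a positive solution on $(-\infty,T)\times\mathbb T^d$.

**Lemma 3.1.** *A smooth real solution of $\partial_t\rho=F_{\mathsf m^\star}(\rho)$ on an open time interval is analytic in $t$ with values in $C^2(\mathbb T^d)$. If $a^\star$ and $V^\star$ are analytic, it is jointly analytic in $(t,x)$.*

*Proof.* We use Angenent's parameter trick [1]. Fix $[t_0,t_0+\tau]$ in the interval. For $(\lambda,\xi)$ near $(1,0)$, the function $u(t,x)=\rho(t_0+\lambda t,x+t\xi)$ satisfies $u(0)=\rho_{t_0}$ and

$$\partial_tu=\lambda\Delta\big(a^\star(x+t\xi)u\big)+\lambda\nabla\cdot\big(u\nabla[V^\star(x+t\xi)+K^\star*u]\big)+\xi\cdot\nabla u .$$

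Regard this as an equation in $C^{1+\gamma/2,\,2+\gamma}([0,\tau]\times\mathbb T^d)$, with $0<\gamma<1$. It is polynomial in $(u,\lambda)$, and analytic in $\xi$ if $a^\star,V^\star$ are analytic.

Its linearization in $u$ is a uniformly parabolic initial value problem plus the compact term $v\mapsto\nabla\cdot(u\,\nabla K^\star*v)$. It has index zero by Schauder theory and is injective by the $L^2$ energy estimate. The analytic implicit function theorem shows that $u(\tau)=\rho(t_0+\lambda\tau,\cdot+\tau\xi)$ is analytic in $\lambda$ when $\xi=0$, and in $(\lambda,\xi)$ in the analytic case. ∎

In particular, if $a^\star,V^\star$ are analytic and $\rho$ is continuable, then $\mu_0$ has an analytic density.

### 3.1. Weak form

For a test function $\psi$ compactly supported in $(0,T)\times\mathbb T^d$, the residual of a model is

$$\mathscr L(\mathsf m,\psi):=\iint\big(\partial_t\psi+a\Delta\psi-\nabla\psi\cdot\nabla(V+K*\rho)\big)\rho=\iint\psi\,F_{\mathsf m-\mathsf m^\star}(\rho).\tag{4}$$

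Call $\mathsf n=(\alpha,U,W)$ a **null model** if $F_{\mathsf n}(\rho_t)=0$ for all $t\in(0,T)$. Thus $\mathsf m$ fits the data exactly when $\mathsf m-\mathsf m^\star$ is null.

By Lemma 3.1 it is enough that $F_{\mathsf n}(\rho_t)$ vanish on some time interval. If $a^\star,V^\star$ and $\mathsf n$ are analytic, it is enough that it vanish on a nonempty open subset of space-time.

Write $\hat f(k)=\int fe^{-ik\cdot x}dx$, and define the set of *moving modes*

$$\Lambda=\{k\in\mathbb Z^d\setminus\{0\}:\ t\mapsto\hat\rho_t(k)\text{ is not constant}\}.$$

This set is determined by the data. The next lemma combines the familiar uniqueness of gradient drifts [12] with the device of [5].

**Lemma 3.2.** *The model $(0,U,W)$ is null if and only if $\hat U=\hat W=0$ on $\Lambda$ and $\hat U(k)=-\hat W(k)\hat\mu_0(k)$ for every other $k\neq0$.*

*Proof.* Put $\Phi_t=U+W*\rho_t$. Testing $\nabla\cdot(\rho_t\nabla\Phi_t)=0$ against $\Phi_t$ shows that this equation is equivalent to $\nabla\Phi_t=0$. That means $\hat U(k)+\hat W(k)\hat\rho_t(k)=0$ for all $t$ and all $k\ne0$. ∎

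Problem (P) is now reduced to deciding whether a null model can have $\alpha\not\equiv0$.

## 4. Identifiability

### 4.1. Extension Across the Zeros of the Leading Coefficient

Let $\Omega_s=\{z\in\mathbb C^d:|\operatorname{Im}z|<s\}$. Let $A_s$ be the Banach space of bounded holomorphic $2\pi\mathbb Z^d$-periodic functions on $\Omega_s$, with supremum norm $\|\cdot\|_s$. The product $z\cdot w=\sum z_jw_j$ is bilinear.

Fix $r>0$ and $\alpha\in A_r$ with $\alpha\not\equiv0$. For $P=(Y,c)\in A_r^{d+1}$, set

$$E_P=\alpha\Delta+Y\cdot\nabla+c .$$

We will construct a smoothing operator, holomorphic in $P$, that fixes every analytic solution of $E_Pu=0$.

Where $\alpha\neq0$, extension of solutions across $\partial\Omega_s$ is Zerner's theorem [21, 3]. At a zero of $\alpha$ the boundary is characteristic and that theorem does not apply. We extend the solution near a small circle that avoids the zeros, then fill in the centre by Hartogs' method. The first lemma, an argument of Bertini–Sard type, provides the direction of the circle.

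Write $\alpha_p$ for the nonzero homogeneous polynomial of lowest degree in the Taylor series of $\alpha$ at $p$.

**Lemma 4.1.** *There is $s_0\in(0,r)$ such that, whenever $0<|\operatorname{Im}p|\le s_0$, some $v\in\mathbb C^d$ satisfies $v\cdot\operatorname{Im}p=0$ and $\alpha_p(v)\ne0$.*

*Proof.* Call a non-real point $p$ *bad* if $\alpha_p$ vanishes on $H_p=\{v:v\cdot\operatorname{Im}p=0\}$. Bad points are zeros of $\alpha$.

If the lemma fails, then by periodicity bad points accumulate at a real point $x$. The order of vanishing of $\alpha$ is locally bounded. So for some $m\ge1$, $x$ lies in the closure of the set $B_m$ of bad points of order exactly $m$.

The set $B_m$ is semianalytic. With $y=\operatorname{Im}p$, it is defined by $y\neq0$, $D^j\alpha(p)=0$ for $j<m$, $D^m\alpha(p)\ne0$, and the vanishing of all coefficients of the polynomial

$$w\mapsto D^m\alpha(p)\big[\,|y|^2w-(w\cdot y)y\,\big]^m .$$

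The curve selection lemma [10, §8.2] says that a point in the closure of a semianalytic set is the endpoint of a real-analytic arc that otherwise lies in the set. Take such an arc $\gamma$, with $\gamma(0)=x$ and $\gamma(\tau)\in B_m$ for $\tau>0$.

Differentiating $D^{m-1}\alpha(\gamma)=0$ gives $D^m\alpha(\gamma)[\gamma',\cdot,\dots,\cdot]=0$. Hence $\alpha_\gamma$ is invariant under translation by $\mathbb C\gamma'$, and it vanishes on $H_\gamma+\mathbb C\gamma'$. Since $\alpha_\gamma\not\equiv0$, we must have $\gamma'\cdot\operatorname{Im}\gamma=0$. The imaginary part of this identity says that $|\operatorname{Im}\gamma|^2$ is constant. This is impossible, because $\gamma(0)$ is real and $\gamma(\tau)$ is not. ∎

**Lemma 4.2.** *Let $0<s\le s_0$ and $p\in\partial\Omega_s$. There is a ball $B_p$ centred at $p$, independent of $P$, and there are linear operators $C_{p,P}$ from holomorphic functions on $\Omega_s$ to $H^\infty(B_p)$, such that:*

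*(a) If $E_Pu=0$, then $C_{p,P}u=u$ on $B_p\cap\Omega_s$.*

*(b) The map $P\mapsto C_{p,P}\in\mathcal L(A_s,H^\infty(B_p))$ is holomorphic on $A_r^{d+1}$ and bounded on bounded sets.*

*Proof.* Periodicity plays no role here. After a real translation and rotation, write $z=(z',z_d)$ and assume $p=(0,is)$.

*Geometry.* Lemma 4.1 gives $v=(v',0)$ with $|v|\le1$ and $\alpha_p(v)\ne0$. If $\alpha(p)\neq0$ we take $v=0$. Let $m$ be the degree of $\alpha_p$.

By homogeneity there is $\theta\in(0,1)$ such that $\alpha_p(e^{i\phi}v+w)\ne0$ for all real $\phi$ and all $|w|\le2\theta$. Also $\delta^{-m}\alpha(p+\delta\,\cdot)\to\alpha_p$ locally uniformly as $\delta\to0$. For small $\delta$, therefore, $\alpha$ has no zero on the compact set

$$\Gamma=\{p+\delta(e^{i\phi}v+w):\ \phi\in\mathbb R,\ |w|\le2\theta\}\subset\Omega_r .$$

Set

$$R=\theta\delta,\qquad\eta=\kappa R,\qquad\zeta=z_d-i(s-\eta),$$

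where $\kappa\in(0,1/4)$ depends only on $d$ and is specified below. Since $\eta$ is proportional to $\delta$, we can fix $\delta$ so small that $(s-\eta)^2+4\delta^2<s^2$. Then

$$\{|z'|\le2\delta,\ \zeta=0\}\ \text{ is a compact subset of }\Omega_s.\tag{5}$$

Let $D_\ell\subset\mathbb C^{d-1}$ be the open $\ell$-neighbourhood of the circle $\{\delta e^{i\phi}v'\}$. The set $D_R\times\{|\zeta|<2\eta\}$ lies in $\Gamma$.

*A Cauchy problem whose radius does not depend on $P$.* On this set, the equation $E_Pu=0$ gives a system for $w=(u,\nabla u)$:

$$\partial_\zeta w=\mathcal Dw+M_Pw.\tag{6}$$

Here $\mathcal D$ is a constant-coefficient homogeneous first-order operator in $z'$ that depends only on $d$. The holomorphic matrix $M_P$ is affine in $P$ and is bounded by $\beta=C(1+\|P\|)$.

For any holomorphic $u$ on $\Omega_s$, put $w^0=(u,\nabla u)|_{\zeta=0}$ and consider the Picard series

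$$w=\sum_{n\ge0}\big(I(\mathcal D+M_P)\big)^nw^0,\qquad I=\int_0^\zeta .$$

Cauchy's inequality gives $\sup_{D_{\ell-\epsilon}}|\mathcal Df|\le C_d\,\epsilon^{-1}\sup_{D_\ell}|f|$, with $C_d\geq1$. Consider a term with $k$ factors $\mathcal D$ and $l$ factors $M_P$. Shrinking the domain by $R/(2k)$ at each derivative bounds it on $D_{R/2}$ by

$$\frac{|\zeta|^{k+l}}{(k+l)!}\Big(\frac{2C_dk}{R}\Big)^k\beta^l\sup_{D_R}|w^0| .$$

There are $\binom{k+l}{k}$ such terms, and $k^k\le e^kk!$. The series is thus dominated by

$$e^{\beta|\zeta|}\sum_k\Big(\frac{2eC_d|\zeta|}{R}\Big)^k\sup_{D_R}|w^0| .$$

With $\kappa=1/(8eC_d)$, it converges on $D_{R/2}\times\{|\zeta|<2\eta\}$ to a solution of (6). The convergence is uniform for $P$ in bounded sets.

*Filling in the centre.* Let $\tilde u$ be the first component of $w$, and define

$$C_{p,P}u(z',\zeta)=\frac1{2\pi}\int_0^{2\pi}\tilde u(z'+\delta e^{i\phi}v',\zeta)\,d\phi$$

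on $Z=\{|z'|<R/2,\ |\zeta|<2\eta\}$. This set contains the ball $B_p$ of radius $\eta$ about $p$. By (5), $\sup|w^0|\le C\|u\|_s$. Each term of the series is polynomial in $P$, so (b) follows.

Suppose $E_Pu=0$. For small $|\zeta|$ we have $\tilde u=u$, because (6) determines the Taylor series in $\zeta$. For small $|\zeta|$, (5) also shows that $u(\cdot,\zeta)$ is holomorphic on the whole ball $|z'|\le2\delta$. The mean value property gives $C_{p,P}u=u$ for such $\zeta$. Since $Z\cap\Omega_s$ is convex, (a) follows from the identity theorem. ∎

**Lemma 4.3.** *There are $s_1\in(s_0,r)$ and a holomorphic map $P\mapsto R_P\in\mathcal L(A_{s_0},A_{s_1})$, bounded on bounded sets, with the following property. Every real-analytic solution of $E_Pu=0$ on $\mathbb T^d$ belongs to $A_{s_1}$ and satisfies $R_Pu=u$.*

*Proof.* For $0<s\le s_0$, cover $\partial\Omega_s$ by finitely many balls $B_p$ and their lattice translates. Together with $\Omega_s$, they cover $\overline{\Omega_{s'}}$ for some $s'\in(s,r)$.

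If two of the balls meet, their intersection is convex and meets the segment between their centres. It therefore meets $\Omega_s$. By Lemma 4.2(a), the local extensions of a periodic holomorphic solution on $\Omega_s$ agree on overlaps, and the solution extends to $\Omega_{s'}$.

A real-analytic solution is holomorphic on some $\Omega_s$. By the preceding paragraph, the supremum of such $s$ exceeds $s_0$. So the solution belongs to $A_{s_0}$.

Now take $s=s_0$ and choose $s_1\in(s_0,s')$. Partition a fundamental domain of $\Omega_{s'}\setminus\Omega_{s_0}$ into finitely many measurable pieces, each contained in one ball. Given any $u\in A_{s_0}$, extend it to $\Omega_{s'}$ by using $C_{p,P}u$ on the corresponding piece. Project orthogonally in $L^2(\Omega_{s'}/2\pi\mathbb Z^d)$ onto the holomorphic functions, and restrict to $\Omega_{s_1}$. Call the result $R_Pu$.

The dependence on $P$ follows from Lemma 4.2(b). If $E_Pu=0$, the extension is already holomorphic and the projection leaves it unchanged. ∎

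### 4.2. Analytic Models

These lemmas yield the main result. The true kernel may be any element of $W^{1,1}$.

**Theorem 4.4.** *Let $a^\star$ and $V^\star$ be analytic, and let $\mu_0$ be any probability measure. Suppose there is an analytic null model $\mathsf n=(\alpha,U,W)$ with $\alpha\not\equiv0$. Then $\rho$ is continuable and $\mu_0$ has an analytic density. More precisely, one of the following holds.*

*(a) $\rho$ is ancient.*

*(b) For some $t_*\le0$ and $\tau>0$, $\rho$ extends to an analytic solution on $(t_*-\tau,T)\times\mathbb T^d$ that is positive for $t>t_*$ and has a zero at time $t_*$.*

*Proof.* Choose $r$ so that $a^\star,V^\star,\alpha,U,W$ and their derivatives up to order two lie in $A_r$. Define

$$P(f)=\big(\nabla(2\alpha+U+W*f),\ \Delta(\alpha+U+W*f)\big).$$

This is a continuous affine map $L^1(\mathbb T^d)\to A_r^{d+1}$, and $F_{\mathsf n}(f)=E_{P(f)}f$. By Lemma 4.3, the map

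$$\mathcal R(f)=R_{P(f)}f$$

is holomorphic from $A_{s_0}$ to $A_{s_1}$ and bounded on bounded sets.

*A uniform bound.* Let $S$ be the set of analytic probability densities $f$ with $F_{\mathsf n}(f)=0$. By Lemma 3.1, $\rho_t\in S$ for $0<t<T$.

Every $f\in S$ satisfies $f=\mathcal R(f)$. Since $\|f\|_{L^1}=1$, the coefficients $P(f)$ are uniformly bounded on $S$. Hence $\|f\|_{s_1}\le C\|f\|_{s_0}$ on $S$.

The embedding $A_{s_1}\to A_{s_0}$ is compact, and $A_{s_0}\to L^1$ is injective. Ehrling's lemma gives

$$\|f\|_{s_0}\le\frac1{2C}\|f\|_{s_1}+C'\|f\|_{L^1}.$$

It follows that $S$ is bounded in $A_{s_1}$.

*Reduction to an ODE.* Fix $s\in(s_0,s_1)$. Convolution with an integrable function acts boundedly on $A_s$, so $F_{\mathsf m^\star}:A_s\to A_{s_0}$ is a continuous polynomial. The set $S$ is relatively compact in $A_s$, so $t\mapsto\rho_t$ is continuous in $A_s$. The time-integrated form of (2) therefore holds in $A_{s_0}$. Since $\rho_t=\mathcal R(\rho_t)$, we obtain

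$$\frac{d\rho_t}{dt}=F_{\mathsf m^\star}\big(\mathcal R(\rho_t)\big)\qquad\text{in }A_{s_0}.\tag{7}$$

The right side is a holomorphic vector field on the Banach space $A_{s_0}$, bounded on bounded sets. By Picard's theorem there is $\tau>0$ such that every initial value in $S$ gives a holomorphic solution of (7) on the complex disc of radius $2\tau$.

*Continuation.* Start from a time in $(0,\min(\tau,T))$. By uniqueness, $\rho$ extends to an analytic $A_{s_0}$-valued solution of (7) on $(-\tau,T)$. The identities

$$\rho_t=\mathcal R(\rho_t),\qquad F_{\mathsf n}(\rho_t)=0,\qquad \operatorname{Im}\rho_t|_{\mathbb T^d}=0,\qquad\int\rho_t=1$$

are analytic in $t$ and hold for $t>0$. They therefore persist. The first shows that the extension solves $\partial_t\rho=F_{\mathsf m^\star}(\rho)$, so $\rho$ is continuable and $\mu_0=\rho_0\,dx$ is analytic.

The other three show that $\rho_t\in S$ whenever $\rho_t\ge0$. We can thus repeat the step, with the same $\tau$, for as long as the solution stays nonnegative. If it stays positive forever, (a) holds. Otherwise (b) holds with $t_*$ the last time at which it has a zero. ∎

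**Corollary 4.5.** *Let $\mathsf m^\star$ be analytic and suppose $\rho$ is not continuable, as is the case whenever $\mu_0$ has no analytic density. Let $\rho'$ be a solution, in the sense of the Assumptions, of an analytic model $\mathsf m=(a,V,K)$ with $a>0$.*

*(i) If $\rho'=\rho$ on a nonempty open subset of space-time, then $a=a^\star$, and $\hat V=\hat V^\star$ and $\hat K=\hat K^\star$ on $\Lambda$.*

*(ii) Suppose neither initial law has an analytic density. If $e^{\epsilon\Delta}\rho=e^{\epsilon'\Delta}\rho'$ on a nonempty open set, with $\epsilon,\epsilon'\ge0$, then $\epsilon=\epsilon'$ and the conclusion of (i) holds.*

*(iii) If $\mu_0=\delta_x$, then $\Lambda=\mathbb Z^d\setminus\{0\}$, so the whole model is determined. For any probability measure $\nu$, the same holds for $\mu_0=(1-\theta)\nu+\theta\delta_x$ and all but countably many $\theta\in(0,1]$.*

*Proof.* (i) By Lemma 3.1, $\rho=\rho'$ everywhere, so $\mathsf m-\mathsf m^\star$ is null. Apply Theorem 4.4 and Lemma 3.2.

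(ii) The blurred densities are analytic, so they agree everywhere. If $\epsilon>\epsilon'$, then $\rho'_t=e^{(\epsilon-\epsilon')\Delta}\rho_t$. Letting $t\downarrow0$ shows that the initial law of $\rho'$ is analytic, a contradiction. The case $\epsilon<\epsilon'$ is symmetric. So $\epsilon=\epsilon'$ and $\rho=\rho'$.

(iii) We have

$$\frac d{dt}\hat\rho_t(k)\Big|_{t=0+}=\int\big(-a^\star|k|^2+ik\cdot\nabla(V^\star+K^\star*\mu_0)\big)e^{-ik\cdot x}\,d\mu_0 .$$

For $k\neq 0$ this is a polynomial in $\theta$ that does not vanish at $\theta=1$. Each $k$ therefore excludes only finitely many $\theta$. ∎

Part (ii) is the case of simultaneous intrinsic and Gaussian extrinsic noise, which [14] leaves for future work.

**Remark 4.6.**

- The proof of Theorem 4.4 does not use the gradient or convolution structure of the null model. Its drift may be $\int G(x,y)\rho_t(y)\,dy$ for any analytic vector field $G$. The diffusivity is thus identified even in classes where the drift is not.
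- Continuability is the exact obstruction if competing potentials may depend on time. Suppose $U$ may be analytic in $(t,x)$ near $[0,T']\times\mathbb T^d$, with $T'<T$, and the null relation is required on $(0,T')$. Then $P$ and (7) depend holomorphically on $t$, and the same proof gives continuability. Conversely, if $\rho$ is continuable and $\rho_0>0$, then $(1,-\log\rho,0)$ is such a null model. For initial laws bounded below by a positive constant, the diffusivity is therefore identifiable in this larger class *if and only if* $\rho$ is not continuable.

### 4.3. Non-Analytic Models

**Theorem 4.7.** *Let $(\alpha,U,W)$ be a null model. No analyticity is assumed.*

*(i) Suppose $\nabla K^\star*\rho_t$ and $\nabla W*\rho_t$ stay uniformly bounded as $t\downarrow0$, as they do for Lipschitz kernels or bounded $\rho$. Then $\mu_0$ has a continuous positive density on $\{\alpha\ne0\}$.*

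*(ii) If $\alpha$ is a nonzero constant and $W$ is bounded, then $\rho$ is ancient.*

*(iii) If $K^\star=W=0$ and $\alpha\not\equiv0$, then $\mu_0$ is a finite sum of generalized eigenfunctions of the linear operator $L=F_{\mathsf m^\star}$.*

Under the hypothesis of (i), any $\mu_0$ singular with respect to Lebesgue measure forces $\alpha\equiv0$. With the computation in Corollary 4.5(iii), a point release therefore determines $(a^\star,V^\star,K^\star)$ within the class of all smooth models.

*Proof.* Put $\Phi_t=U+W*\rho_t$.

(i) Let $B$ be a ball with $\overline B\subset\{\alpha\neq0\}$. Changing the sign of the null model, assume $\alpha>0$ there. Near $\overline B$, the positive function $v=\alpha\rho_t$ solves

$$\nabla\cdot\big(\nabla v+v\,\nabla\Phi_t/\alpha\big)=0,$$

with coefficients bounded uniformly for small $t$. The interior Harnack and Hölder estimates for such equations [7, Theorems 8.20 and 8.24] give $\sup_B\rho_t\le C\inf_B\rho_t$. Since the mass is one, they also give a uniform Hölder bound on $B$.

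Take $0\le\chi\in C_c^\infty(B)$ with $\chi\not\equiv0$, and set $y(t)=\int\chi\rho_t$. By (2),

$$y'(t)\le C\sup_B\rho_t\le C'y(t).$$

Hence $y(0+)\ge e^{-C't}y(t)>0$. By Harnack's inequality, $\rho_t$ is bounded below on $B$ as $t\downarrow0$. The Arzelà–Ascoli theorem finishes the proof.

(ii) The null equation reads $\nabla\cdot\big(e^{-\Phi_t/\alpha}\nabla(\rho_te^{\Phi_t/\alpha})\big)=0$. Hence $\rho_t=g(\rho_t)$, where

$$g(f)=\frac{e^{-(U+W*f)/\alpha}}{\int e^{-(U+W*f)/\alpha}} .$$

Let $S$ be the set of real continuous fixed points of $g$. Its elements are positive probability densities. It is bounded in $C^0$ because $W$ is bounded. Since $W\in W^{1,1}$, the map $g$ gains one derivative. So $S$ is compact in $C^0$ and consists of smooth functions.

On a complex $C^0$-neighbourhood of $S$, the map $g\circ g$ is holomorphic with values in $C^2$. Thus $\rho$ solves the holomorphic ODE $\dot\rho=F_{\mathsf m^\star}(g(g(\rho)))$ in $C^0$, whose existence time is uniform on $S$. As in Theorem 4.4, reality and the identity $\rho_t=g(\rho_t)$ persist backward. The solution therefore stays in $S$ for all negative times.

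(iii) The equation is linear, so by Lemma 3.1 we may take $T=\infty$. Let $f\in\operatorname{span}\{\rho_t:t>0\}$ and $u(t)=e^{tL}f$. Then $F_{\mathsf n}u=0$. On a ball $B$ with $\overline B\subset\{\alpha\neq0\}$, the second derivatives cancel in

$$\partial_tu=Lu-\frac{a^\star}{\alpha}F_{\mathsf n}u=X\cdot\nabla u+cu,$$

where $X$ and $c$ are smooth. Choose a smaller ball $\omega$ and $\tau>0$ so that characteristics from $\omega$ stay in $B$ for time $2\tau$. Then $\|u(t)\|_{L^2(\omega)}\le C\|u(2\tau)\|_{L^2}$ for $0\le t\le2\tau$.

We use the periodic form of the Fursikov–Imanuvilov observability inequality [6]. For a uniformly parabolic equation with smooth coefficients and any nonempty open $\omega$, it states that

$$\|u(\tau)\|^2_{L^2}\le C\int_0^\tau\|u(t)\|_{L^2(\omega)}^2dt .$$

Consequently $\|u(\tau)\|_{L^2}\le C\|e^{\tau L}u(\tau)\|_{L^2}$. The compact operator $e^{\tau L}$ is thus bounded below on $\operatorname{span}\{\rho_t:t>\tau\}$, so this space is finite-dimensional. By time analyticity it contains every $\rho_t$. Hence it contains $\mu_0$ and is invariant under $L$. ∎

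### 4.4. Anisotropic Diffusivity

In this subsection $a=\sigma\sigma^T/2$ and $\alpha$ are symmetric matrices, and $\Delta(a\rho)$ is replaced by $\sum\partial_i\partial_j(a_{ij}\rho)$. Lemmas 3.1 and 3.2 are unchanged.

Roughness alone no longer suffices. If the model and $\mu_0$ depend only on $x_1$, then $(e_2\otimes e_2,0,0)$ is null. One corner removes all such ambiguities, in analogy with corner scattering [2].

**Theorem 4.8.** *Let $a^\star$ be analytic and positive definite, and let $V^\star,K^\star$ be smooth. Suppose that near the origin $\mu_0=f\,\mathbf 1_{\{x_1>0,\dots,x_d>0\}}\,dx$, with $f$ smooth and $f(0)>0$. Then every smooth null model with analytic $\alpha$ has $\alpha\equiv0$.*

*Proof.* Consider the functions $\int\varphi(x,y_1,\dots,y_n)\,\rho_t^{\otimes n}(dy)$ with $\varphi$ smooth. They are continuous up to $t=0$, and by (2) their time derivatives have the same form. Hence $K^\star*\rho$ and $W*\rho$ are smooth on $[0,T)\times\mathbb T^d$.

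Regard these two functions as given coefficients. The equations become $\partial_t\rho=L_t\rho$ and $E_t\rho=0$, for linear operators $L_t$ and $E_t$. Up to sign, their principal symbols are $p=\xi\cdot a^\star\xi$ and $q=\xi\cdot\alpha\xi$. Define

$$E^0=E,\qquad E^{j+1}=\partial_tE^j+E^jL-LE^j .$$

By induction $E^j_t\rho_t=0$, and so $E_0^j\mu_0=0$. The operator $E^j$ has order at most $j+2$. Its symbol of that order is a nonzero constant times $H_p^jq$, where $H_p$ is the Hamilton field of $p$.

The principal symbol of an operator annihilating a distribution vanishes on the wave front set of that distribution [9, Theorem 8.3.1]. Thus every $H_p^jq$ vanishes on $\mathrm{WF}(\mu_0)$. By analyticity, $q\circ\exp H_p$ vanishes there too.

For $i\le j$, consider the linear space

$$\mathcal N_{ij}=\{(x,\xi):\ x_i=x_j=0,\ \xi\in\operatorname{span}(e_i,e_j)\}.$$

Where the other coordinates of $x$ are small and positive, $\partial_i\partial_j(\mu_0/f)$ is surface measure on $\{x_i=x_j=0\}$. For $i=j$ the same holds with $\partial_i$ alone. So $\mathrm{WF}(\mu_0)$ contains an open subset of $\mathcal N_{ij}$, and the analytic function $q\circ\exp H_p$ vanishes on all of $\mathcal N_{ij}$.

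Suppose $\alpha\not\equiv0$, and let $A$ be its lowest nonzero homogeneous Taylor part at the origin. We have

$$\exp H_p(\epsilon x,\epsilon\xi)=\epsilon\big(x+2a^\star(0)\xi,\ \xi\big)+O(\epsilon^2).$$

The leading order in $\epsilon$ therefore gives

$$\xi\cdot A\big(x+2a^\star(0)\xi\big)\,\xi=0\qquad\text{on }\mathcal N_{ij}.$$

The map $(x,\xi)\mapsto x+2a^\star(0)\xi$ is an isomorphism $\mathcal N_{ij}\to\mathbb R^d$, because $x\cdot\xi=0$ and $a^\star(0)$ is positive definite. The cases $i=j$ give $A_{ii}=0$. The cases $i<j$ then give $A_{ij}=0$, a contradiction. ∎

### 4.5. Convergence

We return to scalar diffusivity. One run of (1) is observed on a finite interval $[0,T]$, with time step $\Delta t$ and bin width $h$. As in [14], form the empirical residual $\widehat{\mathscr L}$ from (4) by using the histogram in place of $\rho$, with the mass of each bin at its centre, and the trapezoidal rule in time.

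Fix $\psi\in C^{2,1}$ supported in $[-1,1]^{d+1}$, with integral one. For query points $z_i\in(0,T)\times\mathbb T^d$, let $\psi_i=\ell^{-d-1}\psi((\cdot-z_i)/\ell)$. Given a library $\mathsf n_1,\dots,\mathsf n_J$, define $\widehat{\mathbf G}$ and $\widehat{\mathbf b}$ by

$$\widehat{\mathscr L}\Big(\sum_jw_j\mathsf n_j,\psi_i\Big)=(\widehat{\mathbf G}\mathbf w-\widehat{\mathbf b})_i,\qquad 1\le i\le J .$$

Define $\mathbf G$ and $\mathbf b$ in the same way from $\mathscr L$.

**Theorem 4.9.** *Let $\mathsf m^\star$ be analytic, let $\rho$ be non-continuable, and suppose $\Lambda=\mathbb Z^d\setminus\{0\}$. Put $e=N^{-1/2}+h+\Delta t$.*

*(i) Take any linearly independent analytic library with $\mathsf m^\star=\sum w_j^\star\mathsf n_j$. For almost every $(z_1,\dots,z_J)$ and every sufficiently small $\ell$, the matrix $\mathbf G$ is invertible. Moreover, with $C$ independent of $N,h,\Delta t$,*

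$$\mathbb P\big(\widehat{\mathbf G}\text{ is invertible and }\|\widehat{\mathbf G}^{-1}\|\le2\|\mathbf G^{-1}\|\big)\ge1-Ce,$$

$$\mathbb E\min\big(1,|\widehat{\mathbf G}^\dagger\widehat{\mathbf b}-\mathbf w^\star|\big)\le Ce .$$

*(ii) Let $\mathcal H\ni\mathsf m^\star$ be a set of analytic models that is compact in $C^2$. Fix a nonempty open window with closure in $(0,T)\times\mathbb T^d$. Let $(\phi_i)$ be dense among the test functions supported there with $C^3$ norm at most one. Then minimizers over $\mathcal H$ of $\sum_i2^{-i}|\widehat{\mathscr L}(\mathsf m,\phi_i)|$ converge to $\mathsf m^\star$ in $C^2$, in probability, as $e\to0$.*

*Proof.* By Theorem 4.4 and Lemma 3.2, the only analytic null model is zero.

Each residual has the form $\int\!\iint\varphi(t,x,y)\,\rho_t(dx)\rho_t(dy)\,dt$, with $\varphi$ Lipschitz and supported away from $t=0$. The trapezoidal rule costs $O(\Delta t)$. Replacing $\rho_t$ by $\mu_t^N$ costs $O(N^{-1/2})$ in mean, by (3). Binning costs $O(h)$. Hence $\mathbb E|\widehat{\mathscr L}-\mathscr L|\le Ce$ for each model and test function.

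(i) The analytic functions $g_j=F_{\mathsf n_j}(\rho)$ are linearly independent. So $\det(g_j(z_i))$ is a nonzero analytic function of the query points, and it is nonzero almost everywhere. By (4), $\mathbf G_{ij}\to g_j(z_i)$ as $\ell\to0$. This proves that $\mathbf G$ is invertible.

By Markov's inequality, the event $\|\widehat{\mathbf G}-\mathbf G\|\le(2\|\mathbf G^{-1}\|)^{-1}$ has probability at least $1-Ce$. On it, $\|\widehat{\mathbf G}^{-1}\|\le2\|\mathbf G^{-1}\|$. Since $\mathbf b=\mathbf G\mathbf w^\star$, on this event

$$|\widehat{\mathbf G}^{-1}\widehat{\mathbf b}-\mathbf w^\star|\le2\|\mathbf G^{-1}\|\big(|\widehat{\mathbf b}-\mathbf b|+\|\widehat{\mathbf G}-\mathbf G\|\,|\mathbf w^\star|\big).$$

Taking expectations proves (i).

(ii) The empirical and limiting losses are uniformly Lipschitz in $\mathsf m\in C^2$. By compactness, the empirical loss converges uniformly on $\mathcal H$ in probability. The limiting loss is continuous, and by Section 3.1 it vanishes only at $\mathsf m^\star$. ∎

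## 5. Examples

A stationary solution has the null model $(1,-\log\rho,0)$, so alternative (a) of Theorem 4.4 occurs. The first example below shows that alternative (b) occurs too.

### 5.1. Two-Dimensional Local Model

Use coordinates $(x,y)$ on $\mathbb T^2$, with primes denoting $x$-derivatives. Set

$$c=\cos x,\qquad u=\tfrac32+c,\qquad Q=e^{-\gamma c^4/4},\qquad D=Q\big(\tfrac32-\gamma c^3(1-c^2)\big).$$

The function $c^3(1-c^2)$ attains its maximum on $[-1,1]$ only at $c_0=\sqrt{3/5}$. Thus $D>0$ for $0\le\gamma<\gamma_*$, where $\gamma_*$ is the value at which $D$ acquires a double zero at $c=c_0$. Consider

$$\int_0^{2\pi}\frac{\frac32-2c}{D}\,dx .\tag{8}$$

This equals $2\pi$ at $\gamma=0$. It tends to $-\infty$ as $\gamma\uparrow\gamma_*$, because $2c_0>\frac32$. Fix $\gamma\in(0,\gamma_*)$ at which (8) vanishes.

Take $K^\star=0$ and

$$a^\star=\frac{uQ}{D},\qquad (V^\star)'=-\frac{(u^2Q)'}{uD},\qquad \rho_t=\frac{uD}{Z}H,\qquad H=1+\frac{e^{-t}\cos y}{4u},$$

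where $Z$ normalizes the mass. The potential $V^\star$ is periodic because its derivative is odd.

We have $ZF_{\mathsf m^\star}(\rho)=\nabla\cdot(u^2Q\nabla H)$. Using $(1/u)'=\sin x/u^2$ and $(Q\sin x)'-uQ=-D$, this equals $-\frac14De^{-t}\cos y=Z\partial_t\rho$. So $\rho$ solves (2).

Now put

$$\alpha=\frac{\sin x}{D},\qquad U'=\frac{\frac32-2c}{D},\qquad W=0 .$$

The potential $U$ is periodic by the choice of $\gamma$. With $w=u\sin x$ we have $u(\frac32-2c)=\frac54-w'$. Therefore

$$ZF_{\mathsf n}(\rho)=\nabla\cdot(w\nabla H)+\tfrac54\partial_xH=\frac{e^{-t}\cos y}{4}\left[\Big(\frac{\sin^2x+\frac54}{u}\Big)'-\sin x\right]=0,$$

since $(\sin^2x+\frac54)/u=\frac32-c$.

For all small $\eta$, the models $(a^\star+\eta\alpha,V^\star+\eta U,0)$ are analytic and uniformly parabolic, and they share the nonstationary solution $\rho$. This solution continues backward and acquires a zero at $t_*=-\log2$, as in Theorem 4.4(b). Its initial density is a sum of two eigenfunctions, so the exception in Theorem 4.7(iii) also occurs.

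### 5.2. Two-Dimensional Nonlocal Model

Consider the periodic analogue of the Keller–Segel experiment in [14], with $\sigma^\star>0$. The kernel is a cut-off logarithm, hence Lipschitz, and $\mu_0$ is uniform on a disc.

By Theorem 4.7(i), every null model with a Lipschitz kernel has $\alpha=0$ outside the disc. An analytic $\alpha$ must then vanish identically. The diffusivity is thus determined among all analytic scalar diffusivities, whatever smooth potential and Lipschitz kernel a competing model uses. Lemma 3.2 then determines both forces on $\Lambda$.

## 6. Discussion

In an analytic isotropic model, a change of diffusivity can be hidden by a change of forces only along solutions that extend backward in time. An initial law with a jump, an atom, an empty region or any other failure of analyticity rules this out. The condition can be met by preparing the experiment, without knowing the model. What remains is the ambiguity in Lemma 3.2, which is visible in the data.

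Several questions remain open. The proof of Theorem 4.4 uses compactness of the torus, and we have not extended it to $\mathbb R^d$. We do not know whether it holds for smooth non-analytic interacting models beyond the cases in Theorem 4.7. For matrix diffusivities we have only a sufficient condition. Finally, uniqueness does not imply good conditioning. The constant in Theorem 4.9(i) depends on the library, and we give no rate for infinite-dimensional classes.
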